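# ℓ₁-regularized linear regression: Exact persistence thresholds and oracle inequalities for arbitrary tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when least squares over an $\ell_1$ ball of radius $b$ is persistent, given only a bound on the tails of the individual covariates. For every square-integrable tail bound we give an explicit number $r(n,d)$ such that persistence holds throughout the class if and only if $b^2r(n,d)\to0$. For subexponential covariates this replaces the sufficient condition of Bartlett, Mendelson and Neeman [1] by a weaker one that is also necessary. For tails of order $t^{-\alpha}$ the exact condition is $b^{2\alpha/(\alpha-2)}d^{1/\alpha}=o(n)$. The same number determines the smallest penalty at which the lasso satisfies an oracle inequality.

## 1 Introduction

Consider a random pair $(X,Y)\in\mathbb R^d\times\mathbb R$ and $n$ independent copies $(X_i,Y_i)$. Put
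$$R(\beta)=\mathbb E(\langle\beta,X\rangle-Y)^2,\qquad R_n(\beta)=\frac1n\sum_{i=1}^n(\langle\beta,X_i\rangle-Y_i)^2 .$$
For $b>0$, an empirical minimizer and its sample error are
$$\hat\beta\in\operatorname{argmin}_{\|\beta\|_1\le b}R_n(\beta),\qquad \mathcal E(\hat\beta)=R(\hat\beta)-\min_{\|\beta\|_1\le b}R(\beta).$$
No linear model is assumed. When $d=d_n$, $b=b_n$ and the law of $(X,Y)$ vary with $n$, the minimizers are called *persistent* if $\mathcal E(\hat\beta)\to0$ in probability.

Greenshtein and Ritov [7] asked how fast $b_n$ may grow. For polynomial $d_n$ they allowed $b_n=o((n/\log n)^{1/4})$, and $b_n=o((n/\log n)^{1/2})$ in the Gaussian case. Bartlett, Mendelson and Neeman [1, Theorem 1.1] proved persistence for covariates with subexponential coordinates when
$$b_n^2\,\log^3n\,\log^3(nd_n)=o(n),\tag{1.1}$$
and for bounded coordinates when $b_n^2\log^3n\log(nd_n)=o(n)$. They did not expect these logarithms to be optimal.

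Later work is of two kinds. The first obtains sharp rates by imposing a subgaussian or small-ball condition on all linear functionals of $X$ [2, 11, 13]. Bounds on the coordinates imply neither condition.

The second concerns bounded coordinates [4, 5, 8, 15]. There the empirical quadratic form is controlled on the ball once $n\gtrsim b^2\log d\,\log^2b$ [5]. For flat orthogonal matrices, Burstein, Iosevich and Krause [6] recently removed one factor of $\log b$, matching the lower bound of [3]. Such results can be carried to unbounded covariates by truncating at the largest entry of the sample. This costs a factor $\log^2(nd)$ for subexponential tails and $(nd)^{2/\alpha}$ for tails of order $t^{-\alpha}$.

Here we find the exact condition for every tail. Write $X(j)$ for the $j$th coordinate of $X$, and $|\cdot|$ for Lebesgue measure.

**Assumption 1.1** *The function $W:(0,1)\to[1,\infty)$ is nonincreasing, right-continuous and square-integrable, and for all $j\le d$ and $t\ge0$,*
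$$\Pr(|X(j)|>t)\le|\{u\in(0,1):W(u)>t\}| .$$

Thus $W$ bounds the upper quantiles of the coordinates, and their dependence is arbitrary. As in [1], values below $1$ are unrestricted. The subexponential assumption of [1] is the case $W(u)=\log(e/u)$, up to multiplying $X$, or equivalently $b$, by a constant.

Let $d\ge2$ and $L=\lceil\log d\rceil$, and set $W=0$ on $[1,\infty)$. With $k$ ranging over integers, define
$$H(p)=\max_{1\le k\le L}k\,W(p\,d^{-1/k}),\qquad p_*=\inf\Big\{p\in(0,1):\ n\int_0^pW\ge H(p)\Big\},$$
where $p_*=1$ if the set is empty. Our complexity parameter is $r=r(n,d)=r_1+r_2$, where
$$r_1=\int_0^{p_*}W^2,\qquad r_2=\frac Ln\max_{1\le k\le L}k\,W\Big(\frac{e^kL}{n}\Big)^2 .$$
The two terms reflect two ways in which a linear function can vanish on the sample. Its observed values may be cancelled by large entries of other covariates ($r_1$), or it may be supported on cells that the sample has missed ($r_2$).

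**Theorem 1.1** *There are absolute constants $c,C>0$ such that the following holds for all $W$, $n\ge1$, $d\ge2$ and $b>0$.*

*(a) Suppose that Assumption 1.1 holds and $Y\in L_2$, and let $\sigma^2=\min_{\|\beta\|_1\le b}R(\beta)$. For every $M\ge0$ and every empirical minimizer,*
$$\mathbb E\,\mathcal E(\hat\beta)\le C\Big(\sigma b\sqrt{r_1}+b^2r+M^2r_1+\mathbb E(|Y|-M)_+^2\Big).$$

*(b) There is a law satisfying Assumption 1.1, with $|Y|\le1$, under which, with probability at least $1/8$, every empirical minimizer has $\mathcal E(\hat\beta)\ge cb^2r$.*

**Corollary 1.2** *Let $\inf_nb_n>0$. If*
$$b_n^2\,r(n,d_n)\to0,\tag{1.2}$$
*then every choice of empirical minimizers is persistent, for every sequence of laws satisfying Assumption 1.1 with $Y^2$ uniformly integrable. If (1.2) fails, there is such a sequence with $|Y|\le1$ for which no choice is persistent. In particular:*

1. *If $W(u)=\log^\nu(e/u)$ with $0\le\nu\le1$, and $\log d_n\le n$, then (1.2) is equivalent to*
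$$b_n^2\,\log d_n\cdot\Lambda_n^{2\nu}\min\{\log d_n,\Lambda_n\}=o(n),\qquad\Lambda_n=\log\frac{en}{\log d_n}.$$
2. *If $W(u)=u^{-1/\alpha}$ with $\alpha>2$, then (1.2) is equivalent to*
$$b_n^{2\alpha/(\alpha-2)}\,d_n^{1/\alpha}=o(n).$$

For subexponential coordinates and $n^\epsilon\le d_n\le\exp(n^{1-\epsilon})$, the exact condition is therefore
$$b_n^2\,\log^3n\,\log d_n=o(n).$$
This gains a factor $\log^2d_n$ over (1.1), and nothing more can be gained. For a fixed radius, the admissible dimension grows from $\log d_n=o(n^{1/3}/\log n)$ to $\log d_n=o(n)$. For polynomial tails, bounds through the largest entry need $d_n=o(n^{\alpha/2-1})$, whereas the true range is $d_n=o(n^\alpha)$.

The bounded case $\nu=0$ is the regression counterpart of [3, 6]. When $d_n$ is a power of $n$, its threshold is $\sqrt n/\log n$, so least squares does not attain the Gaussian rate of [7]. Our lower bounds concern least squares only. We also do not claim that the terms of Theorem 1.1(a) other than $b^2r$ are always sharp.

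We turn to the regularized estimator
$$\hat\beta_\lambda\in\operatorname{argmin}_{\beta\in\mathbb R^d}\big(R_n(\beta)+\lambda\|\beta\|_1\big).$$
The oracle inequality of [1, Theorem 1.2] needs bounded covariates and a penalty of order $\sqrt{\log^3n\log(nd)/n}$. We allow arbitrary tails and find the right penalty at a fixed confidence level.

**Theorem 1.3** *There are absolute constants $c,C>0$ such that the following holds for all $W$, $n\ge1$, $d\ge2$ and $M>0$.*

*(a) Suppose that Assumption 1.1 holds, $|Y|\le M$, $0<\delta<1$ and $\lambda\ge CM\sqrt{r/\delta}$. With probability at least $1-\delta$, every $\hat\beta_\lambda$ satisfies*
$$R(\hat\beta_\lambda)\le\inf_{\beta\in\mathbb R^d}\big(R(\beta)+2\lambda\|\beta\|_1\big)+\lambda^2 .$$

*(b) For every $0<\lambda\le M/2$ there is a law satisfying Assumption 1.1, with $|Y|\le M$, under which, with probability at least $1/8$, every $\hat\beta_\lambda$ has $R(\hat\beta_\lambda)\ge cM^4r/\lambda^2$.*

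Note that $R(0)\le M^2$. Hence, when $r\le1$, a penalty much smaller than $M\sqrt r$ can make the lasso much worse than the zero predictor.

Several ideas in the proofs are borrowed. The separation into a one-sided quadratic bound and a multiplier bound follows Mendelson [13], and the decomposition into level sets follows [4, 8]. The use of exponential updates [9] with a single entropy potential across all scales is due to Burstein, Iosevich and Krause [6]. We modify their descent by choosing corrections at random and adapting each step to the tail of the corrected row, which produces $r_2$. Change of measure was applied to lower tails of quadratic forms in [14], and our symmetrization is of the offset type [12]. The lower bounds develop two known obstructions to sparse recovery, cancellation by spikes [10] and sets missed by the sample [3], into examples in which *every* minimizer fails.

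## 2 Preliminaries

The letters $c,C$ denote positive absolute constants, which may differ between occurrences. We write $P$ for expectation, $P_n$ for the empirical mean, $B_1^d$ for the unit $\ell_1$ ball, and $f_v=\langle v,X\rangle$. For finite sets, $|\cdot|$ is cardinality.

Let $\omega(p)=\int_0^pW^2$. This function is concave, $pW(p)^2\le\omega(p)$, and $p\le\omega(p)$ for $p\le1$. Assumption 1.1 gives, for every event $E$,
$$\Pr(|X(j)|>W(p))\le p,\qquad \mathbb E\,X(j)^2\mathbf 1_E\le\omega(\Pr(E)).\tag{2.1}$$

Since $H\ge1$ on $(0,1)$, we have $p_*>0$. Put
$$\tau=W(p_*),\qquad m=\sqrt{p_*r_1}\ \ge\int_0^{p_*}W.$$
If $p_*<1$, the inequality defining $p_*$ holds at $p_*$ by right-continuity. In that case
$$\tau\ge1,\qquad L\tau\le H(p_*)\le nm,\qquad \frac{\tau^2L}{n}\le\tau m\le r_1 .\tag{2.2}$$

Besides the scalar Bernstein inequality, we use three standard facts.

**(F1)** If $\mathbb Ee^{\zeta^2/a^2}\le2$, then $\log\mathbb Ee^{t(\zeta-\mathbb E\zeta)}\le Ca^2t^2$ for all real $t$ [17, Sections 2.5–2.6].

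**(F2)** For probability measures $\rho,\pi$ and bounded $F$,
$$\int F\,d\rho\le \mathrm{KL}(\rho\|\pi)+\log\int e^F d\pi.$$
Applying the same map to both measures does not increase $\mathrm{KL}$.

**(F3)** Let $A_i$ be independent centered symmetric $d\times d$ matrices with $\|A_i\|\le t$ and $\|\sum_i\mathbb EA_i^2\|\le v$. Then, by [16, Theorem 1.4],
$$\Pr\Big(\lambda_{\max}\Big(\sum_iA_i\Big)\ge y\Big)\le d\exp\Big(-\frac{y^2}{2v+2ty/3}\Big).$$

## 3 Error rates for linear functionals with arbitrary tails

We first bound $P_nf_v^2$ from below for bounded vectors whose coordinates are usually small. We then treat the large entries, and finally the response.

### 3.1 The bounded part

Let $\Phi(t)=\exp(-2/t^2)$, with $\Phi(0)=0$. The first lemma approximates a linear function at all scales with one entropy budget.

**Lemma 3.1** *Let $z_1,\dots,z_n\in[-1,1]^d$ and $S>0$ satisfy $\sum_i\Phi(z_i(j))\le S$ for every $j$. There are probability measures $(\pi_l)_{l\ge1}$ on $\mathbb R^n$ such that, for each $v\in B_1^d$, some probability measures $(\rho_l)_{l\ge1}$ satisfy:*

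1. *for $\rho_l$-almost every $g$, the inequality $|g_i-\langle v,z_i\rangle|\le2^{-l}$ fails for at most $S$ indices $i$;*
2. *$\sum_{l\ge1}4^{-l}\,\mathrm{KL}(\rho_l\|\pi_l)\le CL$.*

**Proof.** Rows $z_i=0$ may be discarded, with $g_i=0$. Replace each $z_i$ by $(z_i,-z_i)\in\mathbb R^{2d}$, and $v$ by a probability vector $\mu\in\mathbb R^{2d}$ with the same inner products.

For a strictly positive probability vector $w$, define $h_i=h_i(w)$ by
$$e^{-h_i}=\sum_jw_j\Phi(z_i(j)).$$
Then $2\le h_i<\infty$ and $\sum_ie^{-h_i}\le S$. Let $\zeta=z_i(j)$ with $j$ drawn from $w$. Markov's inequality for $\Phi(\zeta)$ gives $\Pr(\zeta^2>4/h_i)\le e^{-h_i/2}$. As $|\zeta|\le1$,
$$\mathbb Ee^{h_i\zeta^2/16}\le e^{1/4}+e^{-7h_i/16}\le2 .$$
By (F1), there is an absolute constant $\kappa$ with
$$\log\sum_jw_je^{tz_i(j)}\le t\langle w,z_i\rangle+\kappa t^2/h_i\qquad(t\in\mathbb R).\tag{3.1}$$

Consider processes with state $(w,l)$, started at the uniform vector and $l=1$, and with two kinds of move.

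- An *advance* outputs $g^{(l)}=(\langle w,z_i\rangle)_{i\le n}$ and increases $l$ by one.
- An *update* $(i,\pm)$ replaces $w$ by the probability vector $w'$ with $w'_j\propto w_je^{tz_i(j)}$, where $t=\pm2^{-l}h_i(w)/(2\kappa)$.

The first process does not depend on $\mu$. It advances with probability $1/2$. Otherwise it updates with a uniform sign and with $i$ drawn proportionally to $e^{-h_i(w)}$. Let $\pi_l$ be the law of its output $g^{(l)}$.

The second process inspects $E=\{i:|\langle\mu-w,z_i\rangle|>2^{-l}\}$. If $|E|\le S$, it advances. Otherwise it updates with $i$ uniform in $E$ and with the sign of $\langle\mu-w,z_i\rangle$. By (3.1), such an update satisfies
$$\mathrm{KL}(\mu\|w)-\mathrm{KL}(\mu\|w')\ge t\langle\mu-w,z_i\rangle-\frac{\kappa t^2}{h_i}\ge\frac{4^{-l}h_i}{4\kappa}.$$
Let $T_l$ be the sum of the values $h_i$ over its updates at level $l$. The potential $\mathrm{KL}(\mu\|w)$ is nonnegative and is initially at most $\log(2d)\le2L$. Hence, on every trajectory,
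$$\sum_l4^{-l}T_l\le8\kappa L.\tag{3.2}$$
Since $h_i\ge2$, each level ends after boundedly many updates. Let $\rho_l$ be the law of $g^{(l)}$ for this process. Property 1 holds by construction.

Compare the probabilities that the two processes assign to a move made by the second. For an advance, the ratio of the second to the first is $2$. For an update it is at most
$$\frac{1/S}{e^{-h_i}/(4S)}=4e^{h_i}\le e^{2h_i}.$$
The output $g^{(l)}$ is a function of the moves up to the $l$th advance. So (F2) gives
$$\mathrm{KL}(\rho_l\|\pi_l)\le l\log2+2\,\mathbb E\sum_{k\le l}T_k .$$
Multiplying by $4^{-l}$, summing and using (3.2) proves property 2. ∎

**Lemma 3.2** *Let $Z$ be a random vector in $[-1,1]^d$, and let $s\ge L$ satisfy $n\,\mathbb E\Phi(Z(j))\le s$ for all $j$. With probability at least $1-e^{-s}$,*
$$P\langle v,Z\rangle^2\le96P_n\langle v,Z\rangle^2+Cs/n\qquad\text{for all }v\in B_1^d .$$

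**Proof.** Let $S=s+\max_j\sum_i\Phi(Z_i(j))$. Since $0\le\Phi\le1$,
$$\mathbb Ee^S\le e^s\,d\,e^{(e-1)s}\le e^{4s}.$$
Condition on the sample and apply Lemma 3.1. Let $I$ be an independent, uniformly random subset of $\{1,\dots,n\}$. Writing $a_i=\langle v,Z_i\rangle$, put
$$T=\sup_{v\in B_1^d}\Big(\sum_{i\in I}a_i^2-96\sum_{i\notin I}a_i^2\Big).$$

For $g\in\mathbb R^n$ and $A=\{i:|g_i|>2\cdot2^{-l}\}$, let $F_l(g)=|A\cap I|-2|A\setminus I|$. Set $D_l=\log\int e^{F_l/3}d\pi_l$. Because $e^{1/3}+e^{-2/3}<2$, we have $\mathbb E_Ie^{D_l}\le1$. Property 1 and (F2) give, for every $v$,
$$\begin{aligned}|\{i\in I:|a_i|>3\cdot2^{-l}\}|-2|\{i\notin I:|a_i|>2^{-l}\}|&\le2S+\int F_l\,d\rho_l\\&\le2S+3\,\mathrm{KL}(\rho_l\|\pi_l)+3D_l .\end{aligned}$$
For $0\le t\le1$,
$$\sum_{l\ge1}4^{-l}\mathbf 1\{t>3\cdot2^{-l}\}\ge\frac{t^2}{36},\qquad\sum_{l\ge1}4^{-l}\mathbf 1\{t>2^{-l}\}\le\frac{4t^2}3 .$$
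Summing with weights $4^{-l}$ and using property 2, we obtain $T\le CS+36D$, where $D=\sum_l3\cdot4^{-l}D_l$. This is a convex combination of the $D_l$, so $\mathbb E_Ie^D\le1$. Thus, for a small absolute constant $\theta>0$,
$$\mathbb Ee^{\theta T}\le\mathbb Ee^S\le e^{4s}.$$

Now let $T_0=n\sup_{v\in B_1^d}(P-96P_n)\langle v,Z\rangle^2$, and let $(Z_i')$ be an independent copy of the sample. By Jensen's inequality,
$$\mathbb Ee^{\theta T_0/2}\le\mathbb E\exp\Big(\frac\theta2\sup_v\sum_i\big(\langle v,Z_i'\rangle^2-96\langle v,Z_i\rangle^2\big)\Big).$$
Exchanging $Z_i$ and $Z_i'$ for $i\notin I$ preserves the joint law. After the exchange, the supremum is at most the sum of two copies of $T$, one built from $(Z',I)$ and one from $(Z,I^c)$. Cauchy–Schwarz gives $\mathbb Ee^{\theta T_0/2}\le e^{4s}$, and Markov's inequality completes the proof. ∎

The hypothesis of Lemma 3.2 involves the tail of $Z(j)$ at every level $k^{-1/2}$. Only the first $L$ levels are needed, because observations of small leverage can be treated separately.

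**Lemma 3.3** *Let $Z$ be a random vector in $[-1,1]^d$ and let $s\ge L$. Suppose that $\Pr(|Z(j)|>k^{-1/2})\le e^ks/n$ for all $j$ and $1\le k\le L$. With probability at least $1-2e^{-s}$,*
$$P\langle v,Z\rangle^2\le192P_n\langle v,Z\rangle^2+Cs/n\qquad\text{for all }v\in B_1^d .$$

**Proof.** Write $f=\langle v,Z\rangle$ and $\Sigma=\mathbb EZZ^\top$. Let $\tilde Z=\Sigma^{-1/2}Z$, with the inverse taken on the range of $\Sigma$. Put $t=c_1n/s$ and $E=\{\|\tilde Z\|_2^2\le t\}$, where $c_1\le1$ is a small absolute constant.

The matrix $A=\mathbb E[\tilde Z\tilde Z^\top\mathbf 1_E]-\tilde Z\tilde Z^\top\mathbf 1_E$ satisfies $\|A\|\le t$ and $\|\mathbb EA^2\|\le t$. Apply (F3) with $y=n/192$. Outside an event of probability at most $de^{-cn/t}\le e^{-s}$,
$$P_nf^2\mathbf 1_E\ge Pf^2\mathbf 1_E-Pf^2/192\qquad\text{for all }v.$$

Next, $\Pr(E^c)\le d/t\le e^Ls/(c_1n)$. Hence $Z^\circ=Z\mathbf 1_{E^c}$ satisfies $\Pr(|Z^\circ(j)|>k^{-1/2})\le e^ks/(c_1n)$ for *all* $k\ge1$. It follows that
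$$n\,\mathbb E\Phi(Z^\circ(j))\le\sum_{k\ge1}e^{-2k}e^{k+1}s/c_1\le2s/c_1 .$$
By Lemma 3.2, with probability at least $1-e^{-s}$,
$$P_nf^2\mathbf 1_{E^c}\ge Pf^2\mathbf 1_{E^c}/96-Cs/n\qquad\text{for all }v\in B_1^d.$$
Add the two inequalities. ∎

### 3.2 The large entries

For the rest of Section 3, $X$ satisfies Assumption 1.1. When $p_*<1$, define
$$G=\{\|X\|_\infty\le W(p_*/d)\},$$
$$Z(j)=X(j)\mathbf 1\{|X(j)|\le\tau\}\mathbf 1_G,\qquad V(j)=X(j)\mathbf 1\{|X(j)|>\tau\}\mathbf 1_G .$$
Then $X\mathbf 1_G=Z+V$, and $\Pr(G^c)\le p_*$ by (2.1). We shall need only the empirical first moments of $V$. This is how we avoid paying for the square of the largest entry.

**Lemma 3.4** *Let $p_*<1$ and $x\ge1$. Then $P|V(j)|\le m$ for all $j$, and with probability at least $1-e^{-xL}$,*
$$\max_jP_n|V(j)|\le48xm.$$

**Proof.** Write $p=p_*$ and $\bar W(u)=W(\max\{u,p/d\})$. We have
$$|V(j)|\le\min\{|X(j)|,W(p/d)\}\,\mathbf 1\{|X(j)|>\tau\},$$
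and the right side is nondecreasing in $|X(j)|$. So $|V(j)|$ is stochastically dominated by $\bar W(U)\mathbf 1\{U<p\}$, with $U$ uniform on $(0,1)$. This gives the first claim.

For $0<u<p$, write $\max\{u,p/d\}=pe^{-y}$, where $0<y\le\log d$. Take $k=\min\{L,\lfloor(\log d)/y\rfloor\}$. Then $pd^{-1/k}\le pe^{-y}$, and $1/k\le4(1+y)/L$ because $L\le2\log d$. By (2.2),
$$\bar W(u)\le\frac{H(p)}k\le\frac{4nm}{L}\log\frac{ep}u .$$
With $\theta=L/(16nm)$, this gives $\int_0^pe^{2\theta\bar W}\le\int_0^p(ep/u)^{1/2}du\le4p$. By $e^t-1\le te^t$ and Cauchy–Schwarz,
$$\mathbb Ee^{\theta|V(j)|}\le1+\theta\sqrt{r_1}\sqrt{4p}=1+\frac L{8n}.$$
The probability that $\theta\sum_i|V_i(j)|>3xL$ for some $j$ is therefore at most $de^{L/8-3xL}\le e^{-xL}$. ∎

**Theorem 3.5** *For every $x\ge1$, with probability at least $1-3e^{-xL}$,*
$$P_nf_v^2\ge\frac1{384}Pf_v^2-Cxr\|v\|_1^2\qquad\text{for all }v\in\mathbb R^d.\tag{3.3}$$

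**Proof.** By homogeneity, let $\|v\|_1=1$. If $p_*=1$, then $Pf_v^2\le\omega(1)=r_1$ and the claim is trivial. Let $p_*<1$. Since $|\langle v,Z\rangle|\le\tau$,
$$f_v^2\ge\langle v,Z+V\rangle^2\ge\langle v,Z\rangle^2-2\tau\sum_j|v_j||V(j)| .$$
On the event of Lemma 3.4, the empirical mean of the subtracted term is at most $96x\tau m\le96xr_1$.

Let $K^2=\max\{\tau^2,nr_2/L\}$, so that $K^2L/n\le r$ by (2.2). For $k\le L$ we have $Kk^{-1/2}\ge W(e^kL/n)$. By (2.1), Lemma 3.3 therefore applies to $Z/K$ with $s=xL$. It gives
$$P_n\langle v,Z\rangle^2\ge P\langle v,Z\rangle^2/192-Cxr .$$

Finally, $\Pr(X(j)\ne Z(j))\le2p_*$, so $\mathbb E(X(j)-Z(j))^2\le\omega(2p_*)\le2r_1$. The triangle inequality in $L_2$ gives $P\langle v,X-Z\rangle^2\le2r_1$. Hence $P\langle v,Z\rangle^2\ge\frac12Pf_v^2-2r_1$. ∎

### 3.3 The excess loss

The next theorem yields the upper bounds for both estimators. Put $c_0=1/1536$.

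**Theorem 3.6** *Let $Y\in L_2$, $M\ge0$ and $\beta\in\mathbb R^d$. Put $\xi=Y-f_\beta$, $a=\|\beta\|_1$ and $\eta=\mathbb E(|Y|-M)_+^2$. There are nonnegative random variables $\Delta,\Gamma,\Xi$ such that almost surely, for all $v\in\mathbb R^d$,*
$$R_n(\beta+v)-R_n(\beta)\ge c_0Pf_v^2-2P\xi f_v-\Delta\|v\|_1^2-\Gamma\|v\|_1-\Xi,\tag{3.4}$$
*and*
$$\mathbb E\Delta\le Cr,\qquad\mathbb E\Gamma^2\le CR(\beta)r_1,\qquad\mathbb E\Xi\le C\big((M+a)^2r_1+\eta\big).$$

**Proof.** We construct a decomposition $\xi=\xi'+\xi''$ such that
$$\|\xi''\|_{L_2}\le\sqrt\eta+(M+2a)\sqrt{r_1}\tag{3.5}$$
and, for each $x\ge1$, with probability at least $1-2e^{-xL}$,
$$\max_j|(P_n-P)\xi'X(j)|\le C\sqrt{xR(\beta)r_1}+Cx(M+a)r_1 .\tag{3.6}$$
If $p_*=1$, take $\xi'=0$. Then (3.5) holds because $r_1=\omega(1)\ge1$.

If $p_*<1$, let $B=M+a\tau$, so that $B\le(M+a)\tau$. Let $\xi'$ be $\xi$ clipped to $[-B,B]$ and multiplied by $\mathbf 1_G$. Then
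$$|\xi''|\le(|Y|-M)_++\sum_j|\beta_j|\,(|X(j)|-\tau)_++B\mathbf 1_{G^c}.$$
The three terms have $L_2$ norms at most $\sqrt\eta$, $a\sqrt{r_1}$ and $(M+a)\sqrt{r_1}$, which proves (3.5).

For (3.6), write $\xi'X(j)=\xi'Z(j)+\xi'V(j)$. The first term is bounded by $B\tau$ and has second moment at most $\tau^2R(\beta)$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-xL}$,
$$\max_j|(P_n-P)\xi'Z(j)|\le C\tau\sqrt{xR(\beta)L/n}+CxB\tau L/n .$$
On the event of Lemma 3.4, $|(P_n-P)\xi'V(j)|\le49xBm$ for all $j$. Now (2.2) gives (3.6).

Let $\chi$ be the least integer $x\ge1$ for which (3.3) and (3.6) both hold. Then $\Pr(\chi>x)\le5e^{-xL}$ for integers $x\ge1$, so $\mathbb E\chi\le C$. Expand
$$R_n(\beta+v)-R_n(\beta)=P_nf_v^2-2P\xi f_v-2(P_n-P)\xi'f_v-2P_n\xi''f_v+2P\xi''f_v .$$
The last two terms are controlled by
$$2|P_n\xi''f_v|\le\tfrac12P_nf_v^2+2P_n\xi''^2,\qquad2|P\xi''f_v|\le c_0Pf_v^2+c_0^{-1}P\xi''^2 .$$
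Apply (3.3) to the remaining $\frac12P_nf_v^2$, and (3.6) to the term in $\xi'$. Using $2(M+a)\|v\|_1\le(M+a)^2+\|v\|_1^2$, we obtain (3.4) with
$$\Delta=C\chi r,\qquad\Gamma=C\sqrt{\chi R(\beta)r_1},\qquad\Xi=C\big(\chi(M+a)^2r_1+P_n\xi''^2+P\xi''^2\big).$$
The moment bounds follow from $\mathbb E\chi\le C$ and (3.5). ∎

## 4 When empirical minimization is persistent

**Proof of Theorem 1.1(a).** Apply Theorem 3.6 to a minimizer $\beta$ of $R$ over $bB_1^d$, and let $v=\hat\beta-\beta$. First-order optimality gives $P\xi f_v\le0$, and $\mathcal E(\hat\beta)=Pf_v^2-2P\xi f_v$. The left side of (3.4) is nonpositive and $\|v\|_1\le2b$. Hence
$$c_0\,\mathcal E(\hat\beta)\le4b^2\Delta+2b\Gamma+\Xi .$$
Take expectations. ∎

### 4.1 Lower bounds for empirical minimization

Let $U,U_1,\dots,U_n$ be independent and uniform on $(0,1)$.

**Definition 4.1** *A* trap of level $\gamma$ *consists of $0<q\le1/20$ and at most $d$ functions $\psi_j$ on $(0,q]$ such that:*

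1. *$|\{|\psi_j|>t\}|\le|\{W>t\}|$ for all $j$ and $t\ge1$;*
2. *with probability at least $1/4$, some $f\in\operatorname{conv}\{\psi_j\}$ vanishes at all $U_i\le q$, and every such $f$ satisfies $\int_0^qf^2\ge\gamma$.*

Repeating functions, we may assume there are exactly $d$ of them. Given a trap, $0<\epsilon\le1$ and $y>0$, define
$$(X,Y)=\begin{cases}\big((\psi_j(U))_{j\le d},\ 0\big),&U\le q,\\ \big((\epsilon,\dots,\epsilon),\ y\big),&U>q.\end{cases}\tag{4.1}$$
Assumption 1.1 holds, by property 1 for $t\ge1$ and trivially for $t<1$. If $\theta$ is the proportion of indices with $U_i>q$, then
$$R_n(\beta)=\theta\Big(y-\epsilon\sum_j\beta_j\Big)^2+\frac1n\sum_{i:U_i\le q}\langle\beta,X_i\rangle^2 .\tag{4.2}$$
Let $\mathcal K$ be the set of probability vectors for which the last sum vanishes. Markov's inequality gives $\Pr(\theta<1/2)\le1/10$. So, with probability at least $1/8$,
$$\theta\ge\tfrac12,\qquad\mathcal K\ne\emptyset,\qquad R(tv)\ge t^2\gamma\quad\text{for all }v\in\mathcal K,\ t>0.\tag{4.3}$$

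We construct one trap for each part of $r$.

**Lemma 4.2** *There is a trap of level $cr_1$.*

**Proof.** Let $p=p_*/2$. By the definition of $p_*$, there is $k\le L$ such that $h=W(pd^{-1/k})$ satisfies
$$n\int_0^pW<kh.\tag{4.4}$$
Since $\int_0^pW\ge pd^{-1/k}h$, it follows that $np<kd^{1/k}$.

Let $N=\max\{1,\lfloor kd^{1/k}/e\rfloor\}$, so that $N\ge kd^{1/k}/(2e)$. An $N$-element set has at most $d$ subsets of size at most $k$. Indeed, the count is $2$ if $N=1$, at most $2^{L-1}$ if $N<k$, and at most $(eN/k)^k\le d$ in the remaining case.

Put $q=p/200$ and divide $(0,q]$ into $N$ cells of length $\ell=q/N$. Then
$$n\ell\le1/32,\qquad k\ell\le pd^{-1/k}/32 .$$
Let $g(u)=W(8u)$ on the first cell and $g(u)=W(8\ell\lceil u/\ell\rceil)$ on the others. Thus $g$ is constant on every cell but the first, and $W(16u)\le g(u)\le W(8u)$. By concavity of $\omega$,
$$\Omega:=\int_0^qg^2\ge\frac{\omega(16q)}{16}\ge\frac{r_1}{400}.$$
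For each union $J$ of at most $k$ cells, including $J=\emptyset$, define
$$\psi_J=\frac12\Big(g-\frac{(2g+h)\mathbf 1_J}{a_J}\Big),\qquad a_J=1+\frac2\Omega\int_Jg(2g+h).$$

*Tails.* Since $a_J\ge1$, we have $|\psi_J|\le\max\{g,h\mathbf 1_J\}$. Also $|\{g>t\}|\le|\{W>t\}|/8$. For $t<h$ we have $|J|\le pd^{-1/k}/32\le|\{W>t\}|/32$. This proves property 1.

*Norms.* Each $J$ satisfies $\int g\psi_J\ge\Omega/4$, and this inequality passes to the convex hull. By Cauchy–Schwarz, every $f$ in the hull has $\int f^2\ge\Omega/16$.

*Vanishing on the sample.* Let $O$ be the union of the cells that contain a sample point. Consider the events
$$\text{the first cell is empty},\qquad\int_Og^2\le\frac\Omega4,\qquad\sum_{i:U_i\le q}g(U_i)\le\frac{kh}2 .$$
The integral has mean at most $n\ell\,\Omega$. The sum has mean $n\int_0^qg<kh/8$, by (4.4). So the events fail with probabilities at most $1/32$, $1/8$ and $1/4$, and all three hold with probability more than $1/2$.

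Suppose they hold, and put $\phi=g\mathbf 1_O/(2g+h)$. The function $2\phi$ is constant on cells. Its $N$ values lie in $[0,1]$ and sum to at most $k$. Every such vector is a convex combination of indicators of sets of size at most $k$. Hence $\phi=\sum_J\mu_J\mathbf 1_J$ with $\mu_J\ge0$ and $\sum_J\mu_J=1/2$. Moreover,
$$\sum_J\mu_Ja_J=\frac12+\frac2\Omega\int_Og^2\le1 .$$
Give $\psi_J$ the weight $\mu_Ja_J$, and add the remaining weight to $\psi_\emptyset$. The resulting convex combination is $\frac12(g-(2g+h)\phi)=\frac12g\mathbf 1_{O^c}$, which vanishes on the sample. ∎

**Lemma 4.3** *There is a trap of level $cr$.*

**Proof.** By Lemma 4.2, it suffices to find a trap of level $cr_2$ when $r_2>10r_1$. Let $k$ attain the maximum in $r_2$ and put $p=e^kL/n$. Then $p<1$, since $r_2>0$.

We have $(L/n)W(L/n)^2\le r_1$. For $L/n\le p_*$ this follows from $uW(u)^2\le\omega(u)$, and otherwise from (2.2). Therefore $r_2\le kr_1$, and so $10<k\le L<n$.

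Set
$$s=\lfloor L/2\rfloor,\qquad N=2^{\lfloor k/2\rfloor},\qquad\ell=1-N^{-1/n},\qquad q=sN\ell .$$
Then $(\log N)/(2n)\le\ell\le(\log N)/n$, and $q\le k(\sqrt2/e)^kp\le p/20$. Divide $(0,q]$ into $s$ blocks of $N$ cells, each cell of length $\ell$. We index the cells by $(a,j)$, with $a\le s$ and $j\le N$, and regard functions constant on cells as arrays.

Let $Q$ be a Hadamard matrix of order $N$. For $i\le N$ and $\varepsilon\in\{-1,1\}^s$, put
$$\phi_{i,\varepsilon}(a,j)=\varepsilon_aQ_{ij}.$$
There are at most $2^sN\le2^L\le d$ such arrays, and their convex hull $\mathcal C$ contains $0$. It also contains $\mathbf 1_T$ whenever $T$ has at most one cell in each block. To see this, draw $i$ uniformly, set $\varepsilon_a=Q_{ij}$ if $(a,j)\in T$, and use independent random signs in the other blocks. The columns of $Q$ are orthogonal, so $\mathbb E\phi_{i,\varepsilon}=\mathbf 1_T$.

Let $\Pi f=f-\bar f+1/(4N)$, where $\bar f$ is the average entry of $f$. This map is affine, the entries of $\Pi f$ sum to $s/4$, and $\Pi$ fixes every array with that sum. Define
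$$\psi_{i,\varepsilon}=K\,\Pi\phi_{i,\varepsilon},\qquad K=W(p)/3 .$$
These functions are bounded by $W(p)$ and live on a set of measure $q\le p$, so property 1 holds.

Let $E_a$ be the number of empty cells in block $a$. Then
$$\mathbb EE_a=N(1-\ell)^n=1,\qquad\mathbb EE_a^2\le1+N^2(1-2\ell)^n\le2.$$
Hence $\Pr(E_a>0)\ge1/2$. The number of blocks with an empty cell thus has mean at least $s/2$ and is at most $s$, so it is at least $s/4$ with probability at least $1/3$. Also $\Pr(\sum_aE_a>12s)\le1/12$. With probability at least $1/4$, therefore, at least $s/4$ blocks have an empty cell and at most $12s$ cells are empty.

On this event, form $T$ by choosing one empty cell from each block that has one. The array $\frac s{4|T|}\mathbf 1_T$ lies in $\mathcal C$ and is fixed by $\Pi$. Multiplied by $K$, it belongs to $\operatorname{conv}\{\psi_{i,\varepsilon}\}$ and vanishes on the sample.

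Conversely, an element $f$ of that hull that vanishes on the sample has at most $12s$ nonzero entries, and they sum to $Ks/4$. By Cauchy–Schwarz,
$$\int f^2\ge\ell\,\frac{(Ks/4)^2}{12s}\ge c\,\frac{kL}n\,W(p)^2=cr_2 .\qquad∎$$

**Proof of Theorem 1.1(b).** Take a trap of level $\gamma=cr$. Use the law (4.1) with $\epsilon=\min\{1,1/b,\sqrt{\gamma/2}\}$ and $y=\epsilon b\le1$, and suppose (4.3) holds.

By (4.2), the elements of $b\mathcal K$ have zero empirical risk, and therefore so does every empirical minimizer $\hat\beta$. Thus $\sum_j\hat\beta_j=b\ge\|\hat\beta\|_1$, and $\hat\beta\in b\mathcal K$. Hence $R(\hat\beta)\ge b^2\gamma$, whereas $R(0)\le\epsilon^2b^2\le b^2\gamma/2$. ∎

### 4.2 Two families of tails

**Proof of Corollary 1.2.** Under (1.2), $r\to0$ as well, and $\sigma^2\le\mathbb EY^2$ is bounded. In Theorem 1.1(a), let $n\to\infty$ and then $M\to\infty$. This gives $\mathbb E\,\mathcal E(\hat\beta)\to0$. If (1.2) fails, use the law of Theorem 1.1(b) for each $n$. It remains to compute $r$.

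First let $W(u)=\log^\nu(e/u)$ and $L\le n$, and put $\Lambda=\log(en/L)$. For $k\le L$ and $p<1$,
$$\log\frac{e}{pd^{-1/k}}\le\frac{2L}k\log\frac ep,$$
so $LW(p)\le H(p)\le2LW(p)$. Also $W(pu)\le W(p)\log(e/u)$ for $u\le1$. This gives $\int_0^pW\asymp pW(p)$ and $\omega(p)\asymp pW(p)^2$. Consequently $p_*\asymp L/n$ and $r_1\asymp(L/n)\Lambda^{2\nu}$.

Next,
$$r_2=\frac Ln\max\big\{k(\Lambda-k)^{2\nu}:1\le k\le L,\ k<\Lambda-1\big\},$$
where an empty maximum is $0$. This is at most $(L/n)\Lambda^{2\nu}\min\{L,\Lambda\}$. If $\Lambda>2$, the choice $k=\min\{L,\lfloor\Lambda/2\rfloor\}$ attains that order. If $\Lambda\le2$, then $r_1$ has that order. Thus
$$r\asymp\frac Ln\,\Lambda^{2\nu}\min\{L,\Lambda\}.$$

Now let $W(u)=u^{-1/\alpha}$, and allow constants to depend on $\alpha$. The terms with $k\ge2$ in $H(p)$ are at most $p^{-1/\alpha}Ld^{1/(2\alpha)}\lesssim(d/p)^{1/\alpha}$. So $H(p)\asymp(d/p)^{1/\alpha}$ and $p_*\asymp\min\{1,d^{1/\alpha}/n\}$. It follows that $r_1\asymp p_*^{1-2/\alpha}$. Since $ke^{-2k/\alpha}$ is bounded, $r_2\lesssim\min\{1,L/n\}^{1-2/\alpha}\lesssim r_1$. Thus
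$$r\asymp\min\{1,d^{1/\alpha}/n\}^{1-2/\alpha}.\qquad∎$$

## 5 An oracle inequality with the smallest penalty

Inequality (3.4) retains only the fraction $c_0$ of the quadratic term. To obtain leading constant one, we compare $\hat\beta_\lambda$ with the population minimizer at a slightly larger penalty.

**Proof of Theorem 1.3(a).** Let $\epsilon=c_0/2$ and $\lambda'=(1+\epsilon)\lambda$. Let $\beta$ minimize $R+\lambda'\|\cdot\|_1$, and put
$$v=\hat\beta_\lambda-\beta,\qquad a=\|\beta\|_1,\qquad\hat a=\|\hat\beta_\lambda\|_1 .$$
Comparison with the zero vector gives $R(\beta)\le M^2$ and $a,\hat a\le M^2/\lambda$.

Apply Theorem 3.6, in which now $\eta=0$, and write $\rho=r/\delta$. By Markov's inequality, with probability at least $1-\delta$,
$$\Delta\le C\rho,\qquad\Gamma\le CM\sqrt\rho,\qquad\Xi\le C(M+a)^2\rho .$$
We have $\|v\|_1\le a+\hat a$ and $\rho(a+\hat a)\le2\rho M^2/\lambda$. So if $\lambda$ is at least a large enough absolute multiple of $M\sqrt\rho$, then on this event
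$$\Delta\|v\|_1^2+\Gamma\|v\|_1+\Xi\le\epsilon\lambda(a+\hat a)+\epsilon\lambda^2 .$$

First-order optimality of $\beta$ says that $D:=-2P\xi f_v+\lambda'(\hat a-a)\ge0$. Optimality of $\hat\beta_\lambda$ bounds the left side of (3.4) by $\lambda(a-\hat a)$. Therefore
$$c_0Pf_v^2+D\le(\lambda'-\lambda)(\hat a-a)+\epsilon\lambda(a+\hat a)+\epsilon\lambda^2=c_0\Big(\lambda\hat a+\frac{\lambda^2}2\Big).$$
Since $D\ge0$ and $c_0\le1$,
$$R(\hat\beta_\lambda)+\lambda'\hat a-R(\beta)-\lambda'a=Pf_v^2+D\le\lambda\hat a+\lambda^2/2 .$$
Hence $R(\hat\beta_\lambda)\le R(\beta)+\lambda'a+\lambda^2/2$. The claim follows from the choice of $\beta$ and $\lambda'\le2\lambda$. ∎

**Proof of Theorem 1.3(b).** Take a trap of level $\gamma=cr$. Use the law (4.1) with $y=M$ and $\epsilon=2\lambda/M\le1$, and suppose (4.3) holds. With $t=\sum_j\beta_j$, identity (4.2) gives
$$R_n(\beta)+\lambda\|\beta\|_1\ge\theta(M-\epsilon t)^2+\lambda|t| .$$
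For $t>0$, equality holds exactly when $\beta\in t\mathcal K$. The right side has the unique minimizer
$$t_0=\frac M\epsilon-\frac\lambda{2\theta\epsilon^2}\ge\frac{M^2}{4\lambda}.$$
As $\mathcal K\neq\emptyset$, the set of regularized minimizers is exactly $t_0\mathcal K$. By (4.3), each of them has risk at least $t_0^2\gamma\ge cM^4r/\lambda^2$. ∎

## References

[1] P. L. Bartlett, S. Mendelson and J. Neeman. ℓ₁-regularized linear regression: persistence and oracle inequalities. *Probab. Theory Related Fields*, 154:193–224, 2012. Statements and numbering refer to the preprint of March 31, 2009.

[2] P. C. Bellec. Localized Gaussian width of M-convex hulls with applications to Lasso and convex aggregation. *Bernoulli*, 25, 2019.

[3] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. In *Proc. FOCS*, 2019.

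[4] J. Bourgain. An improved estimate in the restricted isometry problem. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116. Springer, 2014.

[5] S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.*, 53, 2021.

[6] W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

[7] E. Greenshtein and Y. Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli*, 10(6):971–988, 2004.

[8] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In *Proc. SODA*, 2016.

[9] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.*, 132(1):1–63, 1997.

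[10] G. Lecué and S. Mendelson. Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.*, 19(3):881–904, 2017.

[11] G. Lecué and S. Mendelson. Regularization and the small-ball method II: complexity dependent error rates. *J. Mach. Learn. Res.*, 18, 2017.

[12] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *Proc. COLT*, 2015.

[13] S. Mendelson. Learning without concentration. *J. ACM*, 62(3), 2015.

[14] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 166:1175–1194, 2016.

[15] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. In *Advances in Neural Information Processing Systems 23*, 2010.

[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4):389–434, 2012.

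[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
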